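\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hone}{\mathcal{H}_1}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\operatorname{err}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{\bf A Sufficient Good Check: Certifying Bayes Factors Through the Turing--Good Identities Across Sample Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Good check tests a Bayes factor program by comparing simulated moments with the Turing--Good identities. Passing does not show that the program is right: a program that always returns $1$ passes. We construct a check that is sufficient, and that still runs the unmodified program only on prior predictive data. It takes the parameter that generated the data as a point null, tests Turing's identity between neighbouring sample sizes, and ends with a comparison at one large sample size $N$. For i.i.d.\ sampling families obeying a moment condition, and for every prior, the check rejects any program whose mean truncated log error exceeds $\varepsilon$. It accepts sufficiently accurate programs once $N$ is large enough for the final comparison to be sharp. It makes $\widetilde O(L^2\log^2N/\varepsilon^2)$ calls, where $L$ measures the information in the data and is $O(d\log N)$ for smooth compact $d$-parameter families. No posterior sampler is used, and the cost does not depend on the overlap between the hypotheses. We also show that checks confined to the original sample size can need exponentially many queries, and that the moment condition cannot simply be dropped.
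\end{abstract}

\section{Introduction}

The Bayes factor $B(x)=p_1(x)/p_2(x)$ compares two hypotheses $\Hone$ and $\Htwo$ through their marginal likelihoods. In most applications it is produced by a numerical program, and no exact value is available for comparison. Users therefore test the program on simulated data.

The Turing--Good identities $\E_{\Htwo}[B^t]=\E_{\Hone}[B^{t-1}]$ (Good, 1985) supply such tests. Sekulovski et al.\ (2024) proposed the cases $t=1,2$ under the name \emph{Good check}. Okada (2026) showed that $t=\frac12$ is the only exponent for which both sides always have finite variance. That variance is $1-\rho^2$, where $\rho=\int\sqrt{p_1p_2}$. Related diagnostics use averaged posterior model probabilities (Schad et al., 2023), simulation-based calibration (Modr\'ak et al., 2023, 2025), or the whole sampling distribution of the Bayes factor (Barsode, 2026).

These diagnostics test necessary conditions. A failure exposes an error, but a pass gives no bound on the error. Bidirectional Monte Carlo (Grosse et al., 2015, 2016) does give bounds on simulated data. It obtains them by recomputing the marginal likelihood with an annealed Markov chain, so their tightness depends on how well that chain mixes.

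This leaves the question that motivates Good checks in the first place: \emph{can running a Bayes factor program on simulated data sets establish that it is accurate, without solving the original integration problem by other means?}

We show that it can, after two changes to the design. First, the program is run at many sample sizes, up to a size $N$ at which the posterior has a simple form. Second, Turing's identity is applied against the point null given by the simulated parameter itself, which the checker knows. The results are as follows.

\begin{enumerate}
\item \textbf{Bounded moments for every prior, and rigidity (Section 2).}
A half-order identity shows that the sample size can grow by a factor $1+\Theta(1/L)$ per step while the one-step Bayes factors keep bounded sixth moments. Nothing is assumed about the shape of the prior or posterior. We then bound the program's error at every size on this grid by its violations of Turing's identity and one discrepancy at size $N$.

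\item \textbf{A sufficient Good check (Section 3).}
Theorem~\ref{thm:main}, the main result, turns this bound into a nonadaptive test with $\widetilde O(L^2\log^2N/\varepsilon^2)$ calls. Its guarantee against false acceptance holds for arbitrary errors, including random and heavy-tailed ones.

\item \textbf{Explicit models and limits (Section 4).}
We give the final comparison for three classes of models. In one example the check runs in polynomial time although no polynomial-time method for computing the Bayes factor is known. Two lower bounds explain the need for longer data sets and for a condition on the sampling family.
\end{enumerate}

Section 5 discusses what the certificate leaves open.

\section{Sequential Turing--Good identities, half-order bounds, and rigidity}

\subsection{Setup and basic properties}

Let $f_\theta$, $\theta\in\Theta$, be positive, jointly measurable densities with respect to a $\sigma$-finite measure $\mu$. Let $\pi$ be any prior on $\Theta$. Under $\Hone$, $\theta\sim\pi$ and $X_1,X_2,\dots$ are i.i.d.\ from $f_\theta$. The symbols $\PP$, $\E$ and $\|\cdot\|_q$ refer to this joint law. Write $X^n=(X_1,\dots,X_n)$. For a data set $x$ put
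\[
f_\theta(x)=\prod_i f_\theta(x_i),\qquad p_1(x)=\int f_\theta(x)\,\pi(d\theta).
\]
We assume that $p_2(x)>0$ can be evaluated, as it can for a point null or a conjugate null. To check a program that returns marginal likelihoods, put $p_2\equiv1$.

The program, which we call the \emph{evaluator}, returns a number $\widehat B(x)\in(0,\infty)$. It may be randomized, with an independent seed for each call. Put $\widehat p_1=\widehat Bp_2$, with value $1$ on the empty data set. Its error at sample size $n$ is
\[
\err(n):=\E\min\Bigl\{1,\ \Bigl|\log\frac{\widehat B(X^n)}{B(X^n)}\Bigr|\Bigr\}.
\]
The checker can draw from $\pi$ and $f_\theta$ and can evaluate $f_\theta$. These operations are trusted.

For two members of the family define
\[
I_{\theta,\theta'}(t):=\int f_\theta^{\,t}f_{\theta'}^{\,1-t}\,d\mu,\qquad \rho(\theta,\theta'):=I_{\theta,\theta'}(\tfrac12).
\]
Let $a_n:=f_\theta(X^n)/p_1(X^n)$. This is the density of the posterior with respect to the prior, evaluated at the true parameter. Fix a largest sample size $N\ge2$. We assume that numbers $\kappa\ge2$ and $L\ge3$ are known with
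\begin{align}
I_{\theta,\theta'}(6)&\le1+\kappa\{1-\rho(\theta,\theta')\}\quad\text{for all }\theta,\theta',\tag{A}\label{A}\\
\E\,a_N^{1/2}&\le e^{L/2}.\tag{B}\label{B}
\end{align}
Condition \eqref{B} says that $L$ bounds a R\'enyi mutual information between $\theta$ and $X^N$. Both conditions can be verified from the sampling family alone.

\begin{lemma}[Sufficient conditions]\label{lem:conditions}
\leavevmode
\begin{enumerate}
\item[(i)] If $f_\theta\le cf_{\theta'}$ for all $\theta,\theta'$, then \eqref{A} holds with $\kappa=120c^5$. It also holds for random-design regression with standard normal noise and uniformly bounded regression functions.
\item[(ii)] Assume \eqref{A}. Let $\mathcal C$ be a countable partition of $\Theta$ such that $1-\rho\le1/(\kappa N)$ within each cell. Then \eqref{B} holds whenever $L\ge1+2\log\sum_{C\in\mathcal C}\pi(C)^{1/2}$. In particular, $L\ge1+\log|\mathcal C|$ suffices for every prior.
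\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $0\le w\le c$, Taylor's theorem gives
\[
w^6-1-6(w-1)\le15c^4(w-1)^2\le60c^5(\sqrt w-1)^2.
\]
Put $w=f_\theta/f_{\theta'}$ and integrate against $f_{\theta'}$, using $\int(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2=2(1-\rho)$.

In the regression case, let $z$ be the squared difference of the two regression functions. Then $I(6)$ and $\rho$ are the design averages of $e^{15z}$ and $e^{-z/8}$. The ratio $(e^{15z}-1)/(1-e^{-z/8})$ is bounded for bounded $z>0$.

(ii) Let $\theta\in C$ with $\pi(C)>0$. Restrict the integral defining $p_1$ to $C$ and use convexity of $z^{-1/2}$. This gives
\[
\E[a_N^{1/2}\mid\theta]\le\pi(C)^{-1/2}\int I_{\theta,\theta'}(\tfrac32)^N\,\pi(d\theta'\mid C).
\]
By Jensen's inequality, $I(\frac32)\le I(6)^{1/10}\le(1+1/N)^{1/10}$. Hence $\E a_N^{1/2}\le e^{1/10}\sum_C\pi(C)^{1/2}$. The last claim follows from Cauchy--Schwarz.
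\end{proof}

Consider a grid $0=n_0<n_1<\dots<n_T=N$. Let $Y_k$ be the block of $b_k=n_k-n_{k-1}$ observations added at step $k$. The evaluator is called once on each $X^{n_k}$. Let $\F_k$ be generated by $X^{n_k}$ and the first $k$ seeds. Define
\[
R_k:=\frac{p_1(Y_k\mid X^{n_{k-1}})}{f_\theta(Y_k)}.
\]
This is the Bayes factor contributed by block $k$ for $\Hone$ against the point null $\theta$.

\begin{lemma}[Conditional Turing--Good identity]\label{lem:TG}
For every $\F_k$-measurable $\varphi\ge0$,
\[
\E[\varphi\mid\F_{k-1}]=\E[\varphi R_k\mid\F_{k-1},\theta].
\]
\end{lemma}

\begin{proof}
Given $\F_{k-1}$, the block has density $p_1(\cdot\mid X^{n_{k-1}})$. Given $\theta$ as well, it has density $f_\theta$. The ratio of these densities is $R_k$, and the new seed has the same law in both cases.
\end{proof}

The left side is a posterior predictive expectation, which the checker cannot sample repeatedly. The right side needs only fresh blocks from $f_\theta$. The identity is useful when $R_k$ is not too variable.

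\subsection{A half-order bound and the choice of sample sizes}

\begin{lemma}[Half-order localization]\label{lem:local}
Let $n\le N$. Let $\theta'$ be drawn from the posterior given $X^n$, conditionally independently of $\theta$. Under \eqref{B},
\[
\E\,\rho(\theta,\theta')^{-n/3}\le e^{L/3},\qquad\text{and hence}\qquad \E\,\rho(\theta,\theta')^{-n/L}\le e.
\]
\end{lemma}

\begin{proof}
Given $\theta$, the sequence $1/a_n$ is a martingale. Thus $\E a_n^{1/2}\le\E a_N^{1/2}\le e^{L/2}$.

Put $a=a_n$ and $a'=f_{\theta'}(X^n)/p_1(X^n)$. The triple $(X^n,\theta,\theta')$ has density $p_1aa'$ with respect to $\mu^n\otimes\pi\otimes\pi$. Therefore
\[
\E\bigl[(aa')^{-1/2}\rho^{-n}\bigr]
=\iint\rho^{-n}\int\sqrt{f_\theta(x)f_{\theta'}(x)}\,\mu^n(dx)\,\pi(d\theta)\pi(d\theta')=1.
\]
Since $a$ and $a'$ have the same law, Cauchy--Schwarz gives $\E(aa')^{1/4}\le e^{L/2}$. Now write
\[
\rho^{-n/3}=\bigl\{(aa')^{-1/2}\rho^{-n}\bigr\}^{1/3}\bigl\{(aa')^{1/4}\bigr\}^{2/3}
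\]
and apply H\"older's inequality. The second bound follows by Jensen's inequality, because $L\ge3$.
\end{proof}

Square roots of likelihood ratios are a standard route to posterior concentration (Walker and Hjort, 2001; Zhang, 2006), and Lemma~\ref{lem:local} is an argument of that kind. We use it to choose the grid. Call a grid \emph{admissible} if, for each $k$, either $b_k=1$ or $b_k\le n_{k-1}/(\kappa L)$.

\begin{theorem}[Bounded moments for every prior]\label{thm:moments}
Assume \eqref{A} and \eqref{B}. On any admissible grid,
\[
\E R_k^6\le2\kappa,\qquad \E R_k^{-5}\le2\kappa\qquad(k=1,\dots,T).
\]
Every $n\le N$ belongs to an admissible grid with $T\le\min\{N,\ 3+4\kappa L\log N\}$.
\end{theorem}

\begin{proof}
Let $\theta'$ be a posterior draw given $X^{n_{k-1}}$. Then $R_k$ is the average over $\theta'$ of $f_{\theta'}(Y_k)/f_\theta(Y_k)$. Convexity gives
\[
\E R_k^6\le\E\,I_{\theta',\theta}(6)^{b_k},\qquad \E R_k^{-5}\le\E\,I_{\theta,\theta'}(6)^{b_k}.
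\]
If $b_k=1$, both are at most $1+\kappa$. Otherwise use $1+\kappa(1-\rho)\le\rho^{-\kappa}$. Both are then at most $\E\rho^{-n_{k-1}/L}\le e$, by Lemma~\ref{lem:local}.

To build the grid, take $b_k=\max\{1,\lfloor n_{k-1}/(\kappa L)\rfloor\}$ and shorten the last step to end at $N$. Every step except the first and last multiplies the sample size by at least $1+1/(2\kappa L)\ge e^{1/(4\kappa L)}$. Inserting $n$ adds at most one step and preserves admissibility.
\end{proof}

Geometrically growing sample sizes are familiar from particle methods for regular models (Chopin, 2002). Theorem~\ref{thm:moments} needs no asymptotic normality. It remains valid at sample sizes where the posterior is multimodal or changes abruptly. From now on the grid is admissible.

\subsection{A rigidity principle}

An evaluator that is exact for the wrong prior satisfies Turing's identity at every step. Some further information is needed, and we supply it at size $N$.

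An \emph{anchor} with \emph{exception probability} $\beta$ is a computable function $r(\theta,x)\ge0$ on data sets of size $N$ with the following property. There is a set $\Gamma$ with $\PP\{(\theta,X^N)\notin\Gamma\}\le\beta$ such that
\[
\int r(\theta,x)\mathbf 1_\Gamma(\theta,x)\,\pi(d\theta)\le1\quad\text{for every }x.
\]
The checker need not know $\Gamma$. The \emph{gap} of the anchor is $\tau:=\E(1-r/a_N)_+$.

For example, the density with respect to $\pi$ of any approximate posterior is an anchor with $\beta=0$, however poor the approximation. Its gap is its mean total variation error. The gap will affect only the acceptance of correct programs.

The checker can compute
\[
W_k:=\frac{\widehat p_1(X^{n_k})}{\widehat p_1(X^{n_{k-1}})f_\theta(Y_k)},\qquad
W_*:=\frac{\widehat p_1(X^N)\,r(\theta,X^N)}{f_\theta(X^N)}.
\]
Fix $K\ge1$, put $A=K^3$, and define
\[
\bar w_k:=\E[W_k\wedge A\mid\F_{k-1},\theta],\qquad
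v_k:=\E[\{(W_k\wedge A)-1\}^2\mid\F_{k-1},\theta].
\]
For an exact evaluator $W_k=R_k$, so Turing's identity gives $\bar w_k\le1$. To measure accumulated violations, put
\[
\langle z\rangle:=\max_{0\le i\le j\le T}\sum_{i<k\le j}z_k\ \ge0
\]
for any sequence $z_1,\dots,z_T$. The \emph{defect} of a simulated path is
\[
D:=\begin{cases}
\min\{1,\ \langle\bar w-1\rangle+\log_+(1/W_*)\}&\text{if }\max_kW_k\le K,\\
1&\text{otherwise,}
\end{cases}
\]
where $\log_+=\max(\log,0)$. In the proofs we write
\[
\xi_k:=\log\frac{\widehat B(X^{n_k})}{B(X^{n_k})},\qquad G_k:=e^{\xi_k-\xi_{k-1}}.
\]
Then $\xi_0=0$, $W_k=G_kR_k$ and $W_*=e^{\xi_T}r/a_N$.

\begin{theorem}[Rigidity]\label{thm:rigid}
Assume \eqref{A} and \eqref{B}. For every evaluator and every anchor,
\[
\max_{k\le T}\err(n_k)\le5\Bigl(\E D+\beta+\frac{4\kappa T}{A}\Bigr).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: remove the dependence on $\theta$.}
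Let $Z_k:=\E[G_k\wedge K^2\mid\F_{k-1}]>0$. Since $(G_k\wedge K^2)(R_k\wedge K)\le W_k\wedge A$, Lemma~\ref{lem:TG} gives
\[
Z_k\le\bar w_k+U_k,\qquad U_k:=K^2\,\E[(R_k-K)_+\mid\F_{k-1},\theta].
\]
By Theorem~\ref{thm:moments}, $\E U_k\le2\kappa/A$ and $\PP(R_k<1/K)\le2\kappa K^{-5}\le2\kappa/A$. Define
\[
D':=D+\sum_kU_k+\mathbf 1\{\min_kR_k<1/K\}+\mathbf 1_{\Gamma^c}.
\]
Then $\eta:=\E D'\le\E D+\beta+4\kappa T/A$. On the event $\{D'<1\}$ we have $(\theta,X^N)\in\Gamma$, every $G_k=W_k/R_k$ is at most $K^2$, and
\begin{equation}\label{eq:good}
\langle\log Z\rangle+\log_+(1/W_*)\le D'.
\end{equation}

\emph{Step 2: a martingale that must stay near one.}
Put
\[
\Lambda_k:=\prod_{j\le k}\frac{G_j\wedge K^2}{Z_j},\qquad \Lambda_*:=\Lambda_T\,\frac{r}{a_N}\,\mathbf 1_\Gamma .
\]
The sequence $\Lambda_k$ is an $(\F_k)$-martingale with mean $1$. Given $\F_T$, the parameter has density $a_N$ with respect to $\pi$. The anchor property therefore gives $\E[\Lambda_*\mid\F_T]\le\Lambda_T$, and so $\E[\Lambda_*\mid\F_k]\le\Lambda_k$.

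On $\{D'<1\}$ the products telescope:
\begin{equation}\label{eq:tele}
\log\Lambda_k=\xi_k-\sum_{j\le k}\log Z_j,\qquad
\log\Lambda_*=\log W_*-\sum_{j\le T}\log Z_j.
\end{equation}
By \eqref{eq:good}, $\Lambda_*\ge e^{-D'}$ on this event. Hence $(1-\Lambda_*)_+\le D'$ everywhere. Conditional Jensen then gives $\E(1-\Lambda_k)_+\le\eta$. Since $\Lambda_k$ and $\Lambda_*$ have means at most $1$, we also have
\[
\E(\Lambda_k-1)_+\le\eta,\qquad \E(\Lambda_*-1)_+\le\eta.
\]

\emph{Step 3: bound the error from both ends.}
On $\{D'<1\}$, equations \eqref{eq:good} and \eqref{eq:tele} give $\xi_k\le\log\Lambda_k+D'$. They also give
\[
\xi_k=\log\Lambda_k-\log\Lambda_*+\log W_*-\sum_{j>k}\log Z_j\ \ge\ \log\Lambda_k-\log\Lambda_*-D'.
\]
For $z>0$ we have $\min\{1,|\log z|\}\le(z-1)_++2(1-z)_+$. Thus
\[
\min\{1,|\xi_k|\}\le(\Lambda_k-1)_++2(1-\Lambda_k)_++(\Lambda_*-1)_++D'.
\]
This inequality is trivial when $D'\ge1$. Its right side has expectation at most $5\eta$.
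\end{proof}

Only upward violations of Turing's identity enter $D$. An overestimate at size $n_k$ requires excess growth before $n_k$. An underestimate requires excess growth after it, if the evaluator is to meet the anchor.

For the converse, define $D^+\ge D$ by adding $(2/A)\sum_kv_k$ to $\langle\bar w-1\rangle$ in the definition of $D$. Measure the evaluator's relative error by
\[
\sigma:=\max_{k\le T}\bigl\|e^{|\xi_k|}-1\bigr\|_{12}.
\]
This includes both bias and Monte Carlo noise.

\begin{lemma}[Accurate evaluators have small defect]\label{lem:converse}
Assume \eqref{A} and \eqref{B}. If $\sigma\sqrt T\le1$, then
\[
\E D^+\le24\sigma\sqrt T+2\tau+96\kappa T/A.
\]
\end{lemma}

\begin{proof}
Let $\zeta_k=e^{|\xi_k|}-1$ and $g_k=e^{|\log G_k|}-1$. Then $g_k\le\zeta_k+\zeta_{k-1}+\zeta_k\zeta_{k-1}$, so $\|g_k\|_6\le3\sigma$ and $\|G_k\|_6\le4$. H\"older's inequality and Theorem~\ref{thm:moments} give $\|W_k\|_3\le4(2\kappa)^{1/6}$. Since $\kappa\ge2$,
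\[
\PP(\max_kW_k>K)\le64\kappa T/A,\qquad \E v_k\le1+\E W_k^2\le16\kappa.
\]
These two bounds account for the term $96\kappa T/A$.

By Lemma~\ref{lem:TG}, $\bar w_k\le\E[G_k\mid\F_{k-1}]=G_k-d_k$. Here the $d_k$ are martingale differences with $\E d_k^2\le9\sigma^2$. Also $G_k-1\le\xi_k-\xi_{k-1}+g_k^2$. Summing over an interval gives
\[
\langle\bar w-1\rangle\le2\max_k|\xi_k|+\sum_kg_k^2+2\max_k\Bigl|\sum_{j\le k}d_j\Bigr|.
\]
The three terms have means at most $2\sigma\sqrt T$, $9\sigma^2T$ and $12\sigma\sqrt T$; the last bound is Doob's inequality. Their total is at most $23\sigma\sqrt T$.

Finally, $\min\{1,\log_+(1/W_*)\}\le|\xi_T|+2(1-r/a_N)_+$, which has mean at most $\sigma+2\tau$.
\end{proof}

\section{Good checks: a sufficient design and its cost}

\subsection{Two obstacles at a single sample size}

\paragraph*{Wrong programs can satisfy every identity.}
The exact Bayes factor of any statistic of the data is itself a likelihood ratio. It therefore satisfies the Turing--Good identities at all exponents. A program that discards some or all of the data in this way passes, whatever the number of simulations.

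\paragraph*{The signal shrinks with the overlap.}
If $\widehat B=cB$, the half-order discrepancy equals $(c^{1/2}-c^{-1/2})\int\sqrt{p_1p_2}$. The overlap can be exponentially small in the sample size. Bounded variance then does not provide useful power.

Theorem~\ref{thm:rigid} avoids both obstacles. It bounds the error itself, and $p_2$ plays no part in the bound. It remains to test whether $\E D$ is small.

\subsection{The sequential check}

The mean defect can come from small values on many paths or large values on a few. We use many cheap rounds to find large values and a few precise rounds to find small ones. This allocation is known in property testing as Levin's work investment strategy (Goldreich, 2017).

\begin{center}
\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1: Sequential Good check.}

\smallskip
\textbf{Input:} an admissible grid, an anchor $r$, the constant $\kappa$, and $\varepsilon\in(0,\frac12]$. Set
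\[
J=\Bigl\lceil\log_2\frac{20}{\varepsilon}\Bigr\rceil,\quad
\gamma=\frac{\varepsilon}{40000J},\quad
A=K^3=\frac{96\kappa T}{\gamma},\quad
t=\log\frac{2800T^2}{\varepsilon}.
\]
For each $u\in\{2^{-1},\dots,2^{-J}\}$, run $m_u=\lceil100u/\varepsilon\rceil$ independent rounds.

\smallskip
\textbf{Step 1:} Draw $\theta$ and $X^N$. Call the evaluator on each $X^{n_k}$, and compute $W_1,\dots,W_T,W_*$.

\smallskip
\textbf{Step 2:} For each $k$, draw $M=\lceil8At/u\rceil$ fresh blocks $Y_{ki}$ of length $b_k$ from $f_\theta$. Reusing the value $\widehat p_1(X^{n_{k-1}})$ from Step 1, compute
\[
V_{ki}=A\wedge\frac{\widehat p_1(X^{n_{k-1}},Y_{ki})}{\widehat p_1(X^{n_{k-1}})f_\theta(Y_{ki})}.
\]
\textbf{Step 3:} Compute $\displaystyle S_k=\frac1M\sum_{i=1}^M\Bigl\{V_{ki}-1+\frac{(V_{ki}-1)^2}{2A}\Bigr\}$.

\smallskip
\textbf{Step 4:} The round passes if $\max_kW_k\le K$ and $\langle S\rangle+\log_+(1/W_*)\le u/2$.

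\smallskip
\textbf{Output:} accept if every round passes.
\end{minipage}}
\end{center}

Every data set given to the evaluator is marginally a prior predictive draw under $\Hone$. All of them can be generated before the first call.

\begin{theorem}[A sufficient Good check]\label{thm:main}
Assume \eqref{A} and \eqref{B}, and let the anchor have $\beta\le\varepsilon/20$.
\begin{enumerate}
\item[(i)] \textnormal{(Inaccurate evaluators fail.)} For every evaluator with $\err(n_k)>\varepsilon$ for some $k$, Algorithm 1 accepts with probability at most $0.1$.
\item[(ii)] \textnormal{(Accurate evaluators pass.)} If $\sigma\le\gamma/(24\sqrt T)$ and $\tau\le\gamma/2$, it accepts with probability at least $0.9$.
\item[(iii)] \textnormal{(Cost.)} It makes
\[
O\Bigl(\frac{\kappa T^2}{\varepsilon^2}\,\log^2\frac1\varepsilon\,\log\frac T\varepsilon\Bigr)
\]
calls. On the grid of Theorem~\ref{thm:moments} this is $\widetilde O(\kappa^3L^2\log^2N/\varepsilon^2)$, where $\widetilde O$ hides powers of $\log(T/\varepsilon)$.
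\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Concentration within a round.}
Condition on Step 1. The $V_{ki}$ are then independent, with $\E V_{ki}=\bar w_k$ and $\E(V_{ki}-1)^2=v_k$. The variables $y_{ki}=(V_{ki}-1)/(2A)$ lie in $[-\frac12,\frac12]$, and
\[
\sum_i(y_{ki}+y_{ki}^2)=\frac{M}{2A}S_k.
\]
For $|y|\le\frac12$ we have $e^{-y-y^2}\le1-y$ and $e^{y+y^2}\le1+y+4y^2$. Fix an interval $\mathcal I$ of indices. Take expectations in these inequalities, multiply over $k\in\mathcal I$ and $i\le M$, and use $1+z\le e^z$. Since $2At/M\le u/4$, Markov's inequality shows that each of
\begin{align}
\sum_{k\in\mathcal I}S_k&\ge\sum_{k\in\mathcal I}(\bar w_k-1)-\frac u4,\label{eq:low}\\
\sum_{k\in\mathcal I}S_k&\le\sum_{k\in\mathcal I}\Bigl(\bar w_k-1+\frac{2v_k}{A}\Bigr)+\frac u4\label{eq:up}
\end{align}
fails with probability at most $e^{-t}$. Also, every level has $u>\varepsilon/40$, so
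\begin{equation}\label{eq:rounds}
100u/\varepsilon\le m_u\le140u/\varepsilon.
\end{equation}

\emph{Proof of (i).}
Both $\beta$ and $4\kappa T/A$ are at most $\varepsilon/20$. Theorem~\ref{thm:rigid} therefore gives $\E D>\varepsilon/10$. Since $0\le D\le1$,
\[
D\le2^{-J}+\sum_uu\,\mathbf 1\{D\ge u\}.
\]
It follows that $\sum_uu\,\PP(D\ge u)\ge\varepsilon/20$.

Suppose $D\ge u$ in a round at level $u$. If $\max_kW_k>K$, the round fails. Otherwise apply \eqref{eq:low} to an interval attaining $\langle\bar w-1\rangle$, which is determined by Step 1. With probability at least $1-e^{-t}\ge\frac12$, the statistic in Step 4 is at least $3u/4$ and the round fails. By independence and \eqref{eq:rounds},
\[
\PP(\text{accept})\le\exp\Bigl\{-\frac12\sum_um_u\,\PP(D\ge u)\Bigr\}\le e^{-5/2}<0.1.
\]

\emph{Proof of (ii).}
Lemma~\ref{lem:converse} gives $\E D^+\le3\gamma$. A round passes if $D^+<u/4$ and \eqref{eq:up} holds for all nonempty intervals, of which there are at most $T^2$. So it fails with probability at most $12\gamma/u+T^2e^{-t}$. By \eqref{eq:rounds},
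\[
\PP(\text{reject})\le\frac{1680J\gamma}{\varepsilon}+\frac{140T^2e^{-t}}{\varepsilon}=0.042+0.05<0.1.
\]

\emph{Proof of (iii).}
A round at level $u$ makes $T(M+1)\le10TAt/u$ calls. By \eqref{eq:rounds}, the total is at most $1400JTAt/\varepsilon$.
\end{proof}

A majority vote over $O(\log(1/\alpha))$ repetitions reduces both error probabilities to $\alpha$.

\paragraph*{Remark (Relation to earlier methods).}
Testing a program against its own answers on related inputs is the idea of program checking (Blum and Kannan, 1995; Blum et al., 1993). Bhattacharyya et al.\ (2023) test self-reducible samplers in this spirit. Using the simulated parameter as an exact posterior draw, as the anchor does, is the basis of bidirectional Monte Carlo. Falck et al.\ (2024) use the martingale property as a necessary condition for Bayesian behaviour. Twisted particle methods use approximate marginal likelihoods as guides, with guarantees that assume proposals covering each step (Golowich et al., 2026). Here coverage is proved for every prior by Theorem~\ref{thm:moments}. Theorem~\ref{thm:rigid} then yields a certificate even though the proposals depend on the parameter being integrated out.

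\subsection{Implications for practice}

\paragraph*{(1) Finite-dimensional models.}
Suppose $\Theta\subset[0,1]^d$, \eqref{A} holds, and $1-\rho(\theta,\theta')\le c\|\theta-\theta'\|_\infty^2$. A partition into cubes in Lemma~\ref{lem:conditions}(ii) allows
\[
L=3+d\log\bigl(1+\sqrt{c\kappa N}\bigr).
\]
For fixed $c$ and $\kappa$, the check makes $\widetilde O(d^2\log^4N/\varepsilon^2)$ calls, uniformly over all priors. A very large $N$ thus adds few calls.

\paragraph*{(2) Data generated under $\Htwo$.}
The certificate concerns data from $\Hone$. One bounded Turing--Good identity extends it to posterior model probabilities under both hypotheses. At a fixed sample size $n$, let $P=B/(1+B)$ and $\widehat P=\widehat B/(1+\widehat B)$. Put
\[
\Delta:=\E_{\Htwo}\widehat P-\E_{\Hone}(1-\widehat P).
\]
The condition $\Delta=0$ is the check of Schad et al.\ (2023) at equal prior odds. One can estimate $\Delta$ to within $\varepsilon$ from $O(\varepsilon^{-2})$ draws.

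\begin{corollary}[Both hypotheses]
If $p_2$ is a probability density and $\err(n)\le\varepsilon$, then
\[
\E_{\Hone}|\widehat P-P|\le\varepsilon,\qquad \E_{\Htwo}|\widehat P-P|\le\Delta+3\varepsilon.
\]
\end{corollary}

\begin{proof}
Let $\psi=\min\{1,|\log(\widehat B/B)|\}$. Then $|\widehat P-P|\le\psi$, which gives the first bound. Also $(P-\widehat P)_+\le P\psi\le B\psi$, so $\E_{\Htwo}(P-\widehat P)_+\le\varepsilon$. The identity $\E_{\Htwo}P=\E_{\Hone}(1-P)$ gives $\E_{\Htwo}(\widehat P-P)\le\Delta+\varepsilon$. Now use $|z|=z+2(-z)_+$.
\end{proof}

\paragraph*{(3) Proposals that ignore $\theta$.}
At any step, $f_\theta$ may be replaced in $W_k$ and in Step 2 by a positive density $q_k(\cdot\mid X^{n_{k-1}})$. Define $R_k$ with denominator $q_k$, and let $\bar w_k,v_k$ be the conditional moments of the fresh weights. Such a step needs neither \eqref{A} nor a limit on its length.

To see this, replace $G_k\wedge K^2$ by $(W_k\wedge A)/R_k$ in the proof of Theorem~\ref{thm:rigid}. This variable is $\F_k$-measurable, equals $G_k$ when $W_k\le K$, and has conditional mean exactly $\bar w_k$. The terms involving $U_k$ and $R_k<1/K$ can then be omitted. Lemma~\ref{lem:converse} still holds if $\E R_k^6\le2\kappa$, because now $\E v_k\le1+\E[G_k^2R_k]\le16\kappa$.

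For Bernoulli trials tested against a fair coin, the example of Okada (2026), take single trials and let $q_k$ be the fair coin. Then $R_k\le2$ for every prior. Theorem~\ref{thm:main} applies with $\kappa=32$ and $T=N$.

\section{Broader implications: explicit anchors and limits of validation}

\subsection{Models in which the final comparison is available}

\begin{proposition}[Three anchors]\label{prop:anchors}
Assume \eqref{B}.
\begin{enumerate}
\item[(i)] \textnormal{(Separated families.)} Let $\Theta$ be countable, with $\rho(\theta,\theta')\le\bar\rho<1$ whenever $\theta\ne\theta'$. Then $r=1/\pi(\{\theta\})$ is an anchor with $\tau=0$ and $\beta\le2e^{L/3}\bar\rho^{\,N/3}$.

\item[(ii)] \textnormal{(Reweighted tractable priors.)} Let $d\pi=h\,d\pi_0$, where $h>0$ and the marginal likelihood $p_0$ under the prior $\pi_0$ can be evaluated. Suppose
\[
|\log h(\theta)-\log h(\theta')|\le\ell\sqrt{1-\rho(\theta,\theta')}
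\]
and $N\ge\ell^2L$. Then $r=f_\theta(x)/\{p_0(x)h(\theta)\}$ is an anchor with $\beta=0$ and $\tau\le3\ell\sqrt{L/N}$.

\item[(iii)] \textnormal{(Regular models.)} Let $\pi$ have a Lebesgue density, and let $r$ be a normal density fitted to $X^N$, divided by the prior density. Then $\beta=0$. Suppose that, at $\pi$-almost every $\theta$, the total variation distance between this normal law and the posterior tends to zero in probability. Then $\tau\to0$ as $N\to\infty$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\theta'$ be a posterior draw given $X^N$.

(i) Let $\Gamma$ be the event that $\theta$ has posterior probability greater than $\frac12$. For each $x$ at most one parameter qualifies, so $\int r\mathbf 1_\Gamma\,d\pi\le1$. Markov's inequality and Lemma~\ref{lem:local} give
\[
\PP(\Gamma^c)\le2\PP(\theta'\ne\theta)\le2e^{L/3}\bar\rho^{\,N/3}.
\]
Finally, $a_N\le r$, so $\tau=0$.

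(ii) We have $\int r\,d\pi=1$ and $a_N/r=\E[h(\theta)/h(\theta')\mid\theta,X^N]$. Put $s=\sqrt{L/N}$ and $Z=\sqrt{1-\rho(\theta,\theta')}/s$. Since $1-1/z\le z-1$, we get $\tau\le\E e^{\ell sZ}-1$. Lemma~\ref{lem:local} gives $\E e^{Z^2}\le e$. By convexity, $\ell s\le1$ and $Z\le Z^2+\frac14$,
\[
\tau\le\ell s\,(\E e^Z-1)\le\ell s\,(e^{5/4}-1)\le3\ell s.
\]

(iii) We have $\int r\,d\pi\le1$, and $\tau$ is the mean total variation distance. Apply dominated convergence.
\end{proof}

The hypothesis in (iii) is the Bernstein--von Mises property (van der Vaart, 1998, Chapter 10). A normal approximation that becomes accurate only at size $N$ can thus certify Bayes factors at small sizes where it is useless. If $N$ is chosen too small, the check may reject a correct program, but Theorem~\ref{thm:main}(i) still holds.

\paragraph*{An example where checking is easy.}
Let $\theta$ be uniform on $\{0,1\}^d$. An observation consists of a uniform covariate $z\in\{0,1\}^d$ and the parity $z\cdot\theta\bmod2$, flipped with probability $\frac14$. Under $\Htwo$ the response is a fair coin. Here $\kappa$ is an absolute constant, $L=O(d)$ and $\bar\rho=\frac12+\frac{\sqrt3}4$. By Proposition~\ref{prop:anchors}(i), $N=O(d+\log(1/\varepsilon))$ suffices.

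Algorithm 1 then makes $\widetilde O(d^2/\varepsilon^2)$ calls, and its remaining work is polynomial. Computing $B$ would distinguish noisy parities from pure noise, a problem for which no polynomial-time algorithm is known (see Blum et al., 2003).

\subsection{Why longer data sets and a moment condition are needed}

A \emph{black-box check} may draw from $\pi$, draw data from $f_\theta$ or evaluate $f_\theta(x)$ at any chosen $\theta$, evaluate the anchor, and call the evaluator. Each operation is one query. It \emph{distinguishes} two random instances if it accepts the first and rejects the second, each with probability at least $0.9$.

\begin{proposition}[Two exponential lower bounds]
Let $d$ be large and even, and let $\varepsilon=\frac12$. In each setting below there are two random instances with $L=d$ and an anchor having $\tau=0$ and $\beta\le\varepsilon/20$. In the second instance, the evaluator underestimates $B(X^n)$ by a factor of at least $2^{d/2}/740$ with probability at least $0.8$.
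\begin{enumerate}
\item[(i)] Here $n=\lceil8d\log d\rceil$, $N=d^{O(1)}$, and \eqref{A} holds with an absolute constant. Algorithm 1 distinguishes the instances with $\widetilde O(d^2)$ calls. Any black-box check that calls the evaluator only at sizes up to $n$ needs at least $2^{d/4}$ queries.
\item[(ii)] Here $n=1$, $N=O(1)$, and \eqref{A} and positivity are dropped. The first evaluator is exact on all data sets. Every black-box check needs at least $2^{d/4}$ queries, whatever sizes it uses.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the classical birthday argument. Let $\pi$ be uniform on $\Theta=\{0,1\}^d$, let $p_2$ be uniform, and let $r=2^d$. In the first instance, $g:\Theta\to\Theta$ is a uniform random bijection. In the second, $\Theta$ is partitioned uniformly into blocks of size $2^{d/2}$, and $g$ assigns distinct uniform values to the blocks.

Until two evaluated points share a block, the values of $g$ are distinct uniform values in both instances. Two fixed points share a block with probability less than $2^{-d/2}$. Hence $q$ adaptive evaluations distinguish the instances with advantage at most $q^22^{-d/2}/2$. An advantage of $0.8$ requires $q\ge2^{d/4}$. It suffices to construct models in which each permitted query can be answered with at most one evaluation of $g$.

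(i) Put $w=d^{-10}$. With probability $1-w$, an observation has type 0 and reports a uniform coordinate of $g(\theta)$. Otherwise it has type 1 and reports a uniform coordinate of $\theta$. The type and coordinate index are recorded, and the bit is flipped with probability $\frac14$.

Likelihood ratios are at most $3$, so \eqref{A} holds. Distinct parameters have $1-\rho\ge w/(8d)$. Proposition~\ref{prop:anchors}(i) therefore applies with $N=O(d^{12})$, and $T=O(d\log d)$.

At sizes up to $n$, let the evaluator treat $g(\theta)$ and $\theta$ as independent uniform vectors. At larger sizes let it be exact. The permitted calls do not depend on $g$, and every other query uses at most one value of $g$.

Suppose $g$ is a bijection. On a data set of size at most $n$ with $s$ observations of type 1, the evaluator is within a factor $3^s$ of the truth. Thus
\[
\sigma^{12}\le\exp(3^{12}nw)-1=O(d^{-9}\log d).
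\]
So $\sigma\sqrt T\to0$, and Theorem~\ref{thm:main}(ii) applies for large $d$.

In the second instance, condition on all $n$ observations having type 0, an event of probability at least $0.9$. Let $h_c$ be their likelihood when $g(\theta)=c$, and let $c_0$ be the true value. Then
\[
\widehat B/B\le2^{-d/2}Q,\qquad Q:=\sum_ch_c/h_{c_0}.
\]
Writing $|c-c_0|$ for Hamming distance,
\[
\E\sqrt Q\le\sum_c\E\sqrt{h_c/h_{c_0}}\le\sum_ce^{-n|c-c_0|/(8d)}\le(1+1/d)^d\le e.
\]
Hence $Q\le740$ with conditional probability at least $0.9$. This proves the stated underestimate. In particular $\err(n)>\frac12$ for large $d$, and Theorem~\ref{thm:main}(i) applies.

(ii) Let an observation equal $(0,g(\theta))$ with probability $0.9$ and $(1,\theta)$ otherwise. The set $\Gamma$ from Proposition~\ref{prop:anchors}(i) gives $\beta\le0.9^N$.

If $x$ contains an entry $(1,\theta)$, let $\widehat p_1(x)=2^{-d}f_\theta(x)$. If $x$ consists of $m\ge1$ entries of type 0, let $\widehat p_1(x)=2^{-d}0.9^m$ when they agree and $0$ otherwise. Each query uses at most one value of $g$. The evaluator is exact when $g$ is a bijection. In the second instance it is too small by the factor $2^{d/2}$ on a single observation of type 0.
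\end{proof}

\section{Discussion}

At one sample size, the Turing--Good identities show only that a program's output behaves like some likelihood ratio. Applied across sample sizes against the simulated parameter, and joined to an anchor, they bound its distance from the correct Bayes factor. The half-order overlap has a second use here: besides stabilizing a moment check, it determines how quickly the sample size may grow.

\paragraph*{What the certificate says.}
If $\err(n)\le\varepsilon$, then for $0<u<1$ the log error exceeds $u$ with probability at most $\varepsilon/u$ under $\Hone$. Nothing is claimed for an observed data set that is very atypical of the model.

When both marginal likelihoods are intractable and are reported separately, each can be checked under its own hypothesis. If both errors are at most $\varepsilon$, a change of measure gives
\[
\E_{\Hone}\bigl[\min\{1,|\log(\widehat B/B)|\}\,\mathbf 1\{B\le b\}\bigr]\le(1+b)\varepsilon .
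\]
A program that reports only the ratio of two intractable marginal likelihoods is not covered.

\paragraph*{Limitations and open problems.}
We count calls, and a call on a long data set may be expensive. The numerical constants were chosen for short proofs and are too conservative for direct use; we report no simulations. Condition \eqref{A} excludes many families with unbounded parameters, for which other proposals must be supplied as in Section 3.3.

Acceptance is guaranteed only when the relative error is of order $\varepsilon/\{\sqrt T\log(1/\varepsilon)\}$ throughout the grid. A program may therefore be rejected for errors at sizes the user does not need. Finally, we do not know whether the quadratic dependence on $L$ is optimal.

\end{document}
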